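# Limits of Linear Causal Representation Learning from Unknown Multi-node Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly mixed causal variables are identifiable from unknown multi-node (UMN) stochastic interventions when the matrix of intervention targets has full row rank. For $n$ variables this takes $n$ interventional environments, whereas $O(\log n)$ suffice in several neighboring settings. This paper determines how many environments are needed for a guarantee that covers every regular model. It is shown that (i) for *soft* interventions, full row rank is also *necessary*; (ii) for *hard* interventions, at least $n/2$ environments are necessary, even for linear Gaussian models; and (iii) if every node has fewer than $k$ children, then $\Theta(k\log n/\log k)$ environments are necessary and sufficient for both intervention types. A random design attains the upper bound for nonparametric mechanisms, while the lower bounds hold even when the targets are known. Finally, a full-rank design is constructed under which learning the causal order takes exponentially many samples.

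## 1 Introduction

In causal representation learning (CRL), one observes a transformation of latent causal variables and seeks to recover the variables and their directed acyclic graph (DAG). Interventions make this possible. Each interventional environment is a separate experiment, so the number of environments is a basic cost.

**The rank condition.** Varıcı, Acartürk, Shanmugam, and Tajer [1] study linear transformations when each environment intervenes on an unknown set of nodes. They prove identifiability for regular mechanisms, provided that the binary matrix of targets has rank $n$. They leave the necessary conditions on this matrix as an open problem.

**Can fewer environments suffice?** A logarithmic number is enough for deterministic interventions [2, 3], for paired samples [4], and for observed variables [5]. It is therefore natural to suspect that the rank condition only reflects the method of [1]. We show that it is essentially unavoidable for general graphs, and that the out-degree determines how far it can be relaxed. Our contributions are as follows.

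- For soft interventions, the rank condition is necessary. Any minimal linear dependency among two or more nodes allows the causal order on those nodes to be reversed without changing the data.
- For hard interventions, the $n$ environments of [1] can be reduced by at most a factor of two.
- For out-degree below $k$, the optimal number of environments is $\Theta(k\log_k n)$. This is $\Theta(\log n)$ for bounded out-degree and $\Theta(n)$ for arbitrary graphs.
- The rank condition alone cannot yield polynomial sample complexity, even with at most three targets per environment.

**Challenges of rank-deficient designs.** A linear dependency among the targets does not directly produce a second model. That model must consist of normalized conditional densities along a DAG. It must also satisfy the regularity condition of [1], which excludes the simplest cancellations. In the other direction, fewer than $n$ environments cannot be combined linearly into all $n$ single-node environments. We instead vary one latent coordinate at a time, which affects only that node and its children.

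### 1.1 Related literature

**Single-node interventional CRL.** One intervention per node suffices under linear transformations [6, 7]. It is also necessary in the worst case, because otherwise some node is never intervened [6]. That argument gives no bound for multi-node designs, where one environment can cover every node.

**Multi-node interventional CRL.** Table 1 lists the closest results. The lower bounds we know for unrestricted multi-node designs are logarithmic and come from counting target patterns [4, 5, 9]. In addition, [1, Appendix A.6] shows that a strongly separating design can fail for $n=2$ when observational data are withheld. Our counterexamples include observational data and apply to every design below the stated thresholds.

**Table 1.** Number of interventional environments.

| Work | Setting | Interventions | Environments |
|---|---|---|---|
| [2] | Linear mixing, general mechanisms | do | $O(\log n)$ suffice |
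| [3] | Linear mixing, linear mechanisms | Zeroing, two noise scales | $O(\log n)$ suffice |
| [4] | Nonlinear mixing, paired samples | Hard | Exactly $\lceil\log_2(n+1)\rceil$ |
| [5] | Observed linear model, known targets | Hard | Exactly $\lceil\log_2 n\rceil$ |
| [1] | Linear mixing, general mechanisms | Soft or hard | $n$ suffice |
| **Theorem 1** | As in [1] | Hard | At least $n/2$ |
| **Theorem 2** | As in [1] | Soft | Exactly $n$ |
| **Corollary 1** | As in [1], out-degree $<k$ | Soft or hard | $\Theta(k\log_k n)$ |

**Related techniques.** Gaussian shifts, which underlie our reversal example, are a known degenerate case in CRL [8]. Fine-tuned multi-node interventions that favor the opposite causal direction appear in [10]. We use score differences as in [1, 7], and recursive removal of sinks as in [4, 11, 12].

Bshouty and Mazzawi [13] show that $\Theta(k\log_k n)$ is the optimal length of $n$ binary vectors of which any $k$ are linearly independent. Our upper bound needs a stronger property, of the kind studied by Odlyzko [14], and our lower bound needs more than one dependency. Ill-conditioned binary matrices go back to [15].

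## 2 CRL setting and preliminaries

**Notations.** Throughout, $2\le k\le n$ and $[n]=\{1,\dots,n\}$. We write $e_i$ for a standard basis vector and $D_i$ for row $i$ of a matrix $D$. Derivatives in $z_i$ and along a vector $v$ are $\partial_i$ and $\partial_v$. The parents and ancestors of node $i$ are $\mathrm{pa}(i)$ and $\mathrm{an}(i)$.

### 2.1 Latent causal model

We use the model of [1]. The observation is $X=GZ$, where $Z\in\mathbb R^n$ and $G$ has full column rank. Each node $i$ of a DAG $\mathcal G$ has an observational mechanism $p_i(z_i\mid z_{\mathrm{pa}(i)})$ and an interventional mechanism $q_i(z_i\mid z_{\mathrm{pa}(i)})$. Both are positive, continuously differentiable conditional densities.

### 2.2 Unknown multi-node intervention models

A *design* is a matrix $D\in\{0,1\}^{n\times M}$. In environment $m\in[M]$, node $i$ uses $q_i$ if $D_{im}=1$ and $p_i$ otherwise. The observational environment $m=0$, with $D_{i0}=0$, is always available and is not counted. Interventions are *soft* in general, and *hard* if no $q_i$ depends on the parents.

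With $\ell_i=\log(q_i/p_i)$, the latent densities satisfy

$$\log p^m(z)-\log p^0(z)=\sum_i D_{im}\,\ell_i(z).\tag{1}$$

A *model* consists of a DAG, mechanisms, a matrix $G$, and a design. A *dependency* is a vector $c\in\mathbb R^n$ with $\sum_i c_iD_i=0$. A *circuit* is a minimal set of nodes whose rows are linearly dependent. Every circuit is the support of a rational dependency.

### 2.3 Identifiability criteria

Two models are *indistinguishable* if they give $X$ the same law in every environment. Then $G$ and $G'$ have the same image, and the latent vectors are related by $Z'=CZ$ with $C=(G')^\dagger G$ invertible.

**Definition 1 (Agreement).** Two indistinguishable models

1. *agree perfectly* if, after relabeling nodes, their DAGs coincide and $C$ is diagonal;
2. *agree up to ancestors* if, after relabeling nodes, their DAGs have the same transitive closure and $C_{ij}=0$ for all $j\notin\mathrm{an}(i)\cup\{i\}$.

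As in the proofs of [1], one relabeling serves for both the graph and the variables.

## 3 Limits of identifiability under UMN interventions

We first specify the regularity conditions and then state the results. Section 4 describes the constructions, and Appendix A contains the proofs.

**Definition 2 (Regularity).** A model is *regular* if:

- **(R1)** For every node $i$, the function $\partial_i\ell_i$ varies with $z_i$.
- **(R2)** For every edge $j\to i$ and every $\alpha\in\mathbb Q$, the functions $1$, $\partial_i\ell_i$, and $\partial_j\ell_i+\alpha\,\partial_j\ell_j$ are linearly independent.

It is *weakly regular* if (R2) is required only for $\alpha=0$, and *fully regular* if (R2) is required for all $\alpha\in\mathbb R$.

The condition in [1, Definition 2] is (R2) without the constant function. Property (R1) is used in [1, Appendix A.5], where it is deduced from $p_i\ne q_i$. A Gaussian mean shift violates it, so we assume it explicitly. Both changes shrink the model class, so our regular counterexamples also satisfy the condition of [1]. Weak regularity holds, for instance, for every linear Gaussian model whose hard Gaussian interventions change the noise variances.

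Call a design *$k$-sufficient for soft interventions* if every regular model with this design and out-degree below $k$ agrees up to ancestors with every regular model indistinguishable from it. The second model may have any DAG and any design. For hard interventions, both models are hard and the agreement must be perfect. Let $M_{\rm soft}(n,k)$ and $M_{\rm hard}(n,k)$ be the smallest numbers of environments in such designs. The choice $k=n$ allows all DAGs.

**Theorem 1 (Lower bound for hard interventions).** Suppose that $M<\frac1{17}k\log_k n$, or that some $s\le k$ rows of $D$ have rank below $s/2$. Then there are two indistinguishable, fully regular models with design $D$ and hard interventions that do not agree up to ancestors. Both are linear Gaussian in every environment, with in-degree at most two and out-degree below $k$.

If only weak regularity is required, such a pair exists for $k=n$ whenever $\operatorname{rank}D<n$.

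The two models share their design, so revealing the targets does not help. Neither does a bound on the in-degree. In particular, for large $n$, the logarithmic designs of [2, 3] fail for some regular model with stochastic hard interventions.

**Theorem 2 (Characterization for soft interventions).** A design is $n$-sufficient for soft interventions if and only if it has full row rank.

More precisely, for every circuit $S$ with $|S|\ge2$, there are two indistinguishable regular models with the same $G$ and $D$ whose graphs are complete DAGs on $S$ with opposite orders. If attention is restricted to fully regular models, $\operatorname{rank}D\ge n-1$ is still necessary.

Sufficiency is the result of [1], and we include a short proof under our definitions. Necessity answers the open problem of [1] for soft interventions. The two models remain indistinguishable even if $Z$ is observed directly.

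**Theorem 3 (Identifiability for bounded out-degree).** Let $D$ have independent uniform binary entries, with $M\ge128\,k\log_k n$. With probability at least $1-1/n$, the following holds simultaneously for all weakly regular models with design $D$ and out-degree below $k$.

1. The model agrees up to ancestors with every weakly regular model indistinguishable from it, and their designs coincide under the same relabeling.
2. If both models have hard interventions, they agree perfectly.

No genericity, faithfulness, or additive noise is assumed. Together, Theorems 1–3 give the optimal order.

**Corollary 1.** For $\star\in\{\mathrm{soft},\mathrm{hard}\}$,

$$\tfrac1{17}\,k\log_k n\ \le\ M_\star(n,k)\ \le\ \min\{n,\lceil128\,k\log_k n\rceil\}.$$

Moreover, $M_{\rm soft}(n,n)=n$ and $n/2\le M_{\rm hard}(n,n)\le n$.

The obstruction behind Theorem 2 also affects designs that are only close to rank deficiency.

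**Theorem 4 (Sample complexity under full rank).** Let $n=4T+1$ with $T\ge1$. There are an invertible design with at most three targets per environment and two regular models with this design, $G=I$, and opposite complete DAGs, such that:

1. Any test that is correct with probability at least $3/4$ under both models needs at least $n\,2^{(n-7)/2}$ samples.
2. With the same mechanisms, $O(n)$ samples from any one single-node intervention would suffice.

## 4 Counterexamples and optimal designs

**Part 1: A reflection that preserves every environment.** A *fan* consists of disjoint nonempty sets of nodes $J$ and $L$ and, for each $j\in J$, a dependency $c^j$ with $c^j_j=1$ and support exactly $\{j\}\cup L$.

Given a fan, choose $\lambda_j>0$ for $j\in J$ so that $\gamma_i=\sum_{j\in J}\lambda_jc^j_i$ is nonzero for all $i\in L$. This excludes only finitely many hyperplanes. Put $\lambda_i=1$ outside $J\cup L$. Choose $\varepsilon>0$ with $\varepsilon\gamma_i<1$ for all $i\in L$, and define

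$$a_i=\varepsilon\sum_{j\in J}\lambda_jc^j_i\,e_j,\qquad \sigma_i^2=\varepsilon(1-\varepsilon\gamma_i)\qquad(i\in L).$$

The DAG consists of all edges from $J$ to $L$, and the mechanisms are

$$\begin{aligned}
i\notin L:&\quad p_i=\mathcal N(0,1),& q_i&=\mathcal N\big(0,(1+\lambda_i)^{-1}\big),\\
i\in L:&\quad p_i=\mathcal N(a_i^\top z,\sigma_i^2),& q_i&=\mathcal N(0,\varepsilon).
\end{aligned}\tag{2}$$

**Lemma 1.** There is a reflection $R$ such that the models (2) with $G=I$ and $G'=R$ are indistinguishable and do not agree up to ancestors. They are weakly regular, and they are fully regular if $|J|=2$.

*Proof.* See Appendix A.1.

For example, take the target sets $\{1,3\}$ and $\{2,3\}$, and let

$$Z_1\sim\mathcal N(0,1),\qquad Z_2=\tfrac12Z_1+\mathcal N(0,\tfrac14),\qquad Z_3=-\tfrac12Z_1+\mathcal N(0,\tfrac34).$$

Let each intervention draw its target from $\mathcal N(0,\frac12)$. Subtracting $\frac25(Z_1+2Z_2+2Z_3)$ from every coordinate then preserves all three distributions.

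**Part 2: Fans in small designs.** A circuit with at least two nodes gives a fan with $|J|=1$. Full regularity calls for $|J|=2$, which costs only a constant factor in the number of environments.

**Lemma 2.** Suppose that the rows of $D$ are distinct and nonzero, and that there is no fan with $|J|=2$ and $|J\cup L|\le k$. Then any $s\le k$ rows have rank at least $s/2$, and $M\ge\frac1{17}k\log_k n$.

*Proof.* See Appendix A.2.

**Part 3: Reversing the causal order.** Let $c\in\mathbb Q^n$ have support $[s]$, where $s\ge2$. Fix an irrational $\omega\in(0,1)$ and set

$$\tau_0=s,\qquad \tau_t=s-2t+\omega\quad(0<t<s),\qquad \tau_s=-s,\qquad \theta_t=\tau_{t-1}-\tau_t.$$

All $\tau_t$ are nonzero, all $\theta_t$ are positive, and all ratios $\tau_{t-1}/\tau_t$ are irrational. With $w_t=\sinh z_t$ and $\kappa_t=1/\tau_{t-1}-1/\tau_t$, define

$$\eta_t=\frac{w_t}{\tau_{t-1}}+\sum_{j<t}\kappa_jw_j,\qquad
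\eta'_t=\frac{w_t}{\tau_t}-\sum_{t<j\le s}\kappa_jw_j.\tag{3}$$

The *forward model* generates $z_1,\dots,z_s$ in this order. At step $t$ it draws $\theta_t\eta_t$ independently from $\mathcal N(c_tD_{tm},\theta_t)$ and solves for $z_t$. The *backward model* does the same with $\eta'_t$, in the order $z_s,\dots,z_1$. In both models $G=I$, and the remaining nodes are isolated with $p_i=\mathcal N(0,1)$ and $q_i=\mathcal N(0,\frac12)$.

**Lemma 3.** Both models are regular. In environment $m$, their Kullback–Leibler divergence is

$$\frac1s\Big(\sum_i c_iD_{im}\Big)^2.\tag{4}$$

If $c$ is a dependency, they are indistinguishable and do not agree up to ancestors. If in addition $s<n$, there is a fully regular pair with these two properties.

*Proof.* See Appendix A.3.

**Part 4: Rigid designs.** The upper bound rests on the following property.

**Definition 3 (Rigidity).** A design is *$k$-rigid* if every set of at most $k$ rows is linearly independent and spans no vector of $\{0,1\}^M$ other than zero and those rows.

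Independence prevents cancellation among a node and its children. The second requirement prevents them from imitating one node with a different target pattern.

**Lemma 4.** The random design of Theorem 3 is $k$-rigid with probability at least $1-1/n$.

*Proof.* See Appendix A.4.

**Lemma 5.** Conclusions 1 and 2 of Theorem 3 hold for a model in each of the following cases:

- **(a)** The model is weakly regular, has out-degree below $k$, and has a $k$-rigid design.
- **(b)** The model is regular and its design has full row rank.

*Proof.* See Appendix A.5.

## 5 Discussion

The rank condition of [1] is the exact requirement for soft interventions on arbitrary graphs, and it is within a factor of two of optimal for hard interventions. When the out-degree is below $k$, it can be replaced by a condition that random designs meet with the optimal order of $k\log_k n$ environments.

Our lower bounds are worst-case statements about designs fixed in advance. The mechanisms are tuned to the design, so generic models or adaptive experiments may need fewer environments. The constants in Corollary 1 are not optimized, and we have not determined where $M_{\rm hard}(n,n)$ lies between $n/2$ and $n$. Theorem 3 concerns population distributions, and efficient estimation under rigid designs remains open.

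## A Proofs

We first treat two degenerate cases. Both obstructions are familiar [5, 6], and we check that they occur within our model class.

**Lemma 6.** If $D$ has a zero row or two equal rows, then a fully regular pair as in Theorem 1 exists.

*Proof.* Let the first model have no edges, $G=I$, and $p_i=\mathcal N(0,1)$, $q_i=\mathcal N(0,\frac12)$ for all $i$.

If $D_i=D_j$, obtain the second model by replacing $G$ with a rotation by $45^\circ$ in the $(i,j)$-plane. All distributions are unchanged, and no relabeling makes $C$ diagonal.

If $D_i=0$, choose $j\ne i$, let $Z'_i=Z_i+Z_j$, and keep the other variables. The second model has the edge $j\to i$, the mechanism $p'_i=\mathcal N(z_j,1)$, and the unused mechanism $q'_i\propto e^{-z_i^4}$. It is fully regular because

$$\partial_i\ell'_i=-4z_i^3+z_i-z_j,\qquad \partial_j\ell'_i+\alpha\,\partial_j\ell'_j=-z_i+(1-\alpha)z_j.$$

The two transitive closures are not isomorphic. ∎

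### A.1 Proof of Lemma 1

**Step 1: Indistinguishability.** Let $b_i=e_i-a_i$ for $i\in L$. In environment $m$, the vector $Z$ is centered Gaussian with precision matrix $\Theta^m=\Theta^0+\sum_iD_{im}E_i$, where

$$\Theta^0=\sum_{i\notin L}e_ie_i^\top+\sum_{i\in L}\frac{b_ib_i^\top}{\sigma_i^2},\qquad
E_i=\begin{cases}\lambda_ie_ie_i^\top,&i\notin L,\\ e_ie_i^\top/\varepsilon-b_ib_i^\top/\sigma_i^2,&i\in L.\end{cases}$$

Let $v$ be the indicator vector of $J\cup L$. For $i\in L$ we have $b_i^\top v=1-\varepsilon\gamma_i=\sigma_i^2/\varepsilon$, and so $E_iv=a_i/\varepsilon$. Also $E_iv=\lambda_ie_i$ for $i\in J$, and $E_iv=0$ outside $J\cup L$. In all three cases,

$$E_iv=\sum_{j\in J}\lambda_jc_i^j\,e_j.$$

Each $c^j$ is a dependency, so $\sum_iD_{im}E_iv=0$. Hence $u=\Theta^mv$ does not depend on $m$. It satisfies $u^\top v>0$, and $u_i=1/\varepsilon$ for $i\in L$. Define

$$R=I-\frac{2vu^\top}{u^\top v}.$$

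Expanding gives $R^2=I$ and $R^\top\Theta^mR=\Theta^m$. Thus $RZ$ and $Z$ have the same law in every environment, and $C=R$.

**Step 2: Disagreement.** Fix $j\in J$. Agreement up to ancestors would require a root $i$ of the second model with $R_i$ proportional to $e_j^\top$. The roots are the nodes outside $L$. If $i\in J$, then $R_i$ is nonzero on $L$. If $i\notin J\cup L$, then $R_i=e_i^\top$. No such root exists.

**Step 3: Regularity.** The derivative $\partial_i^2\ell_i$ equals $-\lambda_i$ or $1/\sigma_i^2-1/\varepsilon$. Both are nonzero, which gives (R1). For an edge $j\to i$, we have $a_{ij}\neq0$ and

$$\partial_i\ell_i=\frac{b_i^\top z}{\sigma_i^2}-\frac{z_i}{\varepsilon},\qquad
\partial_j\ell_i=-a_{ij}\frac{b_i^\top z}{\sigma_i^2},\qquad
\partial_j\ell_j=-\lambda_jz_j.$$

The functions $1,z_i,b_i^\top z$ are linearly independent, which gives weak regularity. If $|J|=2$, then $b_i^\top z$ also involves the other node of $J$. Hence $1,z_i,z_j,b_i^\top z$ are linearly independent, which gives full regularity. ∎

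### A.2 Proof of Lemma 2

Let $K(S)$ be the space of dependencies supported in $S$. The rows indexed by $S$ have rank $|S|-\dim K(S)$. Call $r$ *free in $S$* if, for every $i\in[n]\setminus\{r\}$, some $c\in K(S)$ has $c_r\ne0$ and $c_i=0$. A free node remains free when $S$ is enlarged.

**Step 1: No set of size at most $k$ has two free nodes.** Suppose that $r$ and $r'$ are free in such a set $S$. Let $L$ consist of the other nodes on which $K(S)$ does not vanish identically.

For $i\in L\cup\{r\}$, choose $c,c'\in K(S)$ with $c_i\ne0$, $c'_{r'}\ne0$, and $c'_i=0$. Then $c-(c_{r'}/c'_{r'})c'$ vanishes at $r'$ but not at $i$. A real vector space is not a finite union of proper subspaces, so some dependency has support exactly $L\cup\{r\}$.

The same holds with $r'$ in place of $r$. Since no row is zero, $L$ is nonempty. After scaling, we obtain a fan with $J=\{r,r'\}$, a contradiction.

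**Step 2: The rank bound.** We use induction on $|S|\le k$. The claim is clear for $|S|\le1$. Otherwise, choose $r\in S$ that is not free. There is an $i\ne r$ such that $c_i=0$ implies $c_r=0$ on $K(S)$.

If $c_r=0$ throughout $K(S)$, deleting $r$ lowers the rank by one. Otherwise $i\in S$, and $K(S\setminus\{r,i\})=\{c\in K(S):c_i=0\}$ has codimension one in $K(S)$. Deleting these two nodes then lowers the rank by one. In both cases the induction gives rank at least $|S|/2$. In particular, $M\ge k/2$.

**Step 3: Counting.** If $k\le5$, distinctness of the rows gives $M\ge\log_2n\ge\frac15k\log_kn$. If $n\le k^2$, Step 2 gives $M\ge\frac14k\log_kn$. So assume $k\ge6$ and $n>k^2$.

Put $h=\lfloor(k+2)/4\rfloor$, and call a circuit *short* if it has at most $h$ nodes. If two short circuits intersect exactly in $\{r\}$, then $r$ is free in their union, which has at most $2h-1$ nodes. Since $2(2h-1)\le k$, Step 1 shows that at most one node has this property. Discard it, if it exists.

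For each remaining node $r$ that lies in a short circuit, fix one such circuit $Q_r$ and join $r$ to the other remaining nodes of $Q_r$. The resulting undirected graph has average degree at most $2h-2$. By Turán's theorem, it has an independent set $A$ with

$$|A|\ge\frac{n-1}{2h-1}\ge\frac nk.$$

No short circuit $Q$ lies in $A$. Indeed, for $r\in Q$, the set $Q\cap Q_r$ would contain a second node, and that node is adjacent to $r$.

Let $t=\lfloor h/2\rfloor=\lfloor(k+2)/8\rfloor$, so that $k/13\le t<k$. Distinct $t$-element subsets of $A$ have distinct row sums, since otherwise their union would contain a short circuit. Therefore

$$\Big(\frac n{k^2}\Big)^t\le\binom{|A|}{t}\le(t+1)^M\le k^M.$$

It follows that $k\log_kn\le13M+2k\le17M$. ∎

### A.3 Proof of Lemma 3

**Step 1: The divergence.** Put $\xi_t=\theta_t\eta_t$, $\xi'_t=\theta_t\eta'_t$, and $B=\sum_t\xi_t$. By (3), $\eta_t-\eta'_t=\sum_{j=1}^s\kappa_jw_j$ for every $t$. Since $\sum_{t>j}\theta_t=\tau_j+\tau_0$, the coefficient of $w_j$ in $B$ is

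$$\frac{\theta_j}{\tau_{j-1}}+\kappa_j(\tau_j+\tau_0)=\tau_0\kappa_j.$$

Consequently,

$$\xi'_t=\xi_t-\theta_tB/\tau_0.\tag{5}$$

Let $\delta_m=\sum_tc_tD_{tm}$. Under the forward model, $B$ has mean $\delta_m$ and variance $\sum_t\theta_t=2\tau_0$. Hence $\xi'$ is Gaussian with means $c_tD_{tm}-\theta_t\delta_m/\tau_0$ and covariances

$$\operatorname{Cov}(\xi'_t,\xi'_r)=\theta_t\mathbf 1\{t=r\}-\frac{2\theta_t\theta_r}{\tau_0}+\frac{2\tau_0\theta_t\theta_r}{\tau_0^2}=\theta_t\mathbf 1\{t=r\}.$$

Under the backward model, $\xi'$ has the same covariances and has means $c_tD_{tm}$. The map $(z_1,\dots,z_s)\mapsto\xi'$ is a bijection. The divergence is therefore $\frac12\sum_t\theta_t\delta_m^2/\tau_0^2=\delta_m^2/\tau_0$, which is (4).

**Step 2: Regularity.** The mechanisms are positive and smooth. In the forward model, $\ell_t=c_t\eta_t-c_t^2/(2\theta_t)$. For $j<t$,

$$\partial_t\ell_t=\frac{c_t\cosh z_t}{\tau_{t-1}},\qquad
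\partial_j\ell_t+\alpha\,\partial_j\ell_j=\frac{\cosh z_j}{\tau_{j-1}}\Big[c_t+\alpha c_j-c_t\frac{\tau_{j-1}}{\tau_j}\Big].\tag{6}$$

The bracket is nonzero for rational $\alpha$, because $\tau_{j-1}/\tau_j$ is irrational. This gives (R1) and (R2). For the backward model, take $j>t$, replace $\tau_{t-1}$ by $\tau_t$ in the first formula, and exchange $\tau_{j-1}$ and $\tau_j$ in the second.

**Step 3: Disagreement.** An isomorphism of the transitive closures must match node $1$ of the forward model with node $s$ of the backward model. But $Z'_s=Z_s$ is not a linear combination of $Z_1$ and its ancestors.

**Step 4: Full regularity.** Suppose that $c$ is a dependency and $s<n$. Make node $n$ a parent of every node in $[s]$ by replacing $\omega$ with $(1+e^{-z_n})^{-1}$ and then multiplying every $\tau_t$ by $e^{z_n}$. The $\tau_t$ remain nonzero and decreasing, and $\tau_s=-\tau_0$. Step 1 applies conditionally on $z_n$, so the models are indistinguishable. Step 3 and (R1) are unchanged.

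Each ratio $\tau_{j-1}/\tau_j$ now varies with $z_n$. The bracket in (6) is thus not identically zero for any real $\alpha$, which gives (R2) for edges within $[s]$.

For the edge $n\to t$, the function $\partial_n\ell_t+\alpha\,\partial_n\ell_n$ equals $c_t\,\partial_n(1/\tau_{t-1})\sinh z_t$ plus terms free of $z_t$. The function $1/\tau_{t-1}$ is nonconstant, since $\tau_{t-1}\to0$ as $z_n\to-\infty$. Linear independence of $1,\cosh z_t,\sinh z_t$ now gives (R2). The backward model is treated in the same way, with $\tau_t$ in place of $\tau_{t-1}$. ∎

### A.4 Proof of Lemma 4

Adding columns preserves rigidity, so we take $M=\lceil128k\log_kn\rceil$.

**Step 1: One column.** Let $c\in\mathbb R^s$ have no zero entry, with $s\ge2$, and let $y$ be uniform on $\{0,1\}^s$. The Erdős–Littlewood–Offord inequality [16] states that $c^\top y$ takes any given value with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$. Also, given $y_3,\dots,y_s$, the four choices of $(y_1,y_2)$ produce at least three distinct values. Hence

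$$\mathbb P(c^\top y\in\{0,1\})\le\min\{3/4,\,2s^{-1/2}\}\le s^{-1/8}.\tag{7}$$

The last step uses the first bound for $s\le9$ and the second for $s\ge10$.

**Step 2: Finitely many candidates.** Suppose that $D$ has no zero row and is not $k$-rigid. Then $\sum_ic_iD_i$ is binary for some $c$ whose support $S$ has size $s\in\{2,\dots,k\}$. Choose $s$ minimal. Every proper subset of $S$ then indexes independent rows, so there are two cases.

- The rows in $S$ have rank $s$. Choose a set $U$ of $s$ columns with $D_{S,U}$ invertible. Then $c$ is one of the $2^s$ solutions of $c^\top D_{S,U}\in\{0,1\}^s$.
- The set $S$ is a circuit. Replace $c$ by its dependency, scaled to have first entry one. Choose a set $U$ of $s$ columns with $\operatorname{rank}D_{S,U}=s-1$. Then $D_{S,U}$ determines $c$.

Thus, given $S$, $U$, and $D_{S,U}$, there are at most $2^s$ candidates with support $S$. The other columns are independent of $D_{S,U}$. By (7), the probability that $D$ is not $k$-rigid is at most

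$$n2^{-M}+\sum_{s=2}^k(2nM)^s\,s^{-(M-s)/8}.\tag{8}$$

**Step 3: Estimates.** For integers $2\le a\le b$, we have $a/\ln a\le\frac87\,b/\ln b$. This gives $M\le256n$, and so $2nM\le n^{11}$. It also gives $s^{M/8}\ge n^{14s}$ for $2\le s\le k$. Since $s^{s/8}\le n^s$, the bound (8) is at most $n^{-3}+\sum_{s\ge2}n^{-2s}\le1/n$. ∎

### A.5 Proof of Lemma 5

For $v\ne0$, write $\psi_i=\partial_v\ell_i$. This function depends only on $z_i$ and $z_{\mathrm{pa}(i)}$. Call a node in the support of $v$ *minimal* if none of its ancestors is in that support. For a minimal node $r$,

$$\psi_r=v_r\,\partial_r\ell_r,\tag{9}$$

which varies with $z_r$ by (R1).

Suppose that $r$ is the only minimal node. Then $v$ is supported on $r$ and its descendants. If $r$ is not a sink, let $i$ be its first descendant in a causal order. This node is a child of $r$ and has no other parent in the support of $v$, so

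$$\psi_i=v_r\,\partial_r\ell_i+v_i\,\partial_i\ell_i.\tag{10}$$

**Step 1: In a weakly regular model, if $\psi_i$ is constant for all $i\ne r$, then $r$ is a sink and $v\propto e_r$.**

By (9), $r$ is the only minimal node. If it were not a sink, (10) would contradict (R2) with $\alpha=0$. Hence the support of $v$ is $\{r\}$.

**Step 2: A test for sinks.** Assume (a) or (b). Suppose that, for some function $\varphi$ and some $y\in\{0,1\}^M$,

$$\sum_i\psi_i(z)D_i=\varphi(z)\,y\qquad\text{for all }z.\tag{11}$$

We claim that $v\propto e_r$ and $y=D_r$ for a sink $r$.

*Case (a).* Let $z$ and $\tilde z$ differ only in coordinate $j$. The vector with entries $c_i=\psi_i(\tilde z)-\psi_i(z)$ is supported on $j$ and its children, hence on at most $k$ nodes. By (11), $\sum_ic_iD_i=\beta y$ for a scalar $\beta$.

If $\beta y=0$, independence gives $c=0$. Otherwise $y$ is a nonzero binary vector in the span of these rows. Rigidity then gives $y=D_r$ and $c=\beta e_r$ for one of them.

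Thus, when $D_i\ne y$, no change of a single coordinate affects $\psi_i$, and so $\psi_i$ is constant. The rows are distinct, and some $\psi_r$ is nonconstant by (9). Hence $y=D_r$, and Step 1 proves the claim.

*Case (b).* By (9) and independence of the rows, $\varphi$ is not identically zero. Hence $y=\sum_ic_iD_i$ for a unique $c$, which is rational, and $\psi_i=c_i\varphi$ for all $i$. Every minimal node $r$ has $c_r\ne0$.

If $r\ne r'$ were both minimal, $\psi_r$ and $\psi_{r'}$ would be nonzero multiples of each other. This is impossible, since only the second varies with $z_{r'}$. So there is a unique minimal node $r$.

If $r$ were not a sink, (9) and (10) would give

$$v_r\Big(\partial_r\ell_i-\frac{c_i}{c_r}\,\partial_r\ell_r\Big)+v_i\,\partial_i\ell_i=0,$$

contrary to (R2). Hence $r$ is a sink and $v\propto e_r$. Then $\psi_i=0$ for $i\ne r$, so $y=c_rD_r$. Both $y$ and $D_r$ are nonzero and binary, so $y=D_r$.

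**Step 3: Matching the mechanisms.** Mark the second model with primes, and label its nodes in a causal order. Indistinguishability and continuity give

$$p^m(z)=|\det C|\,p'^m(Cz)\qquad\text{for all }z\text{ and }m.\tag{12}$$

By (1), $\sum_i\ell_i(z)D_i=\sum_i\ell'_i(Cz)D'_i$. Differentiate along $v=C^{-1}e_n$. Since $n$ is a sink of $\mathcal G'$, we obtain (11) with $y=D'_n$. Step 2 supplies a sink of $\mathcal G$, which we label $n$, such that $Ce_n=C_{nn}e_n$ and $D_n=D'_n\ne0$.

The first $n-1$ coordinates of $z'=Cz$ therefore do not involve $z_n$. Integrating (12) over $z_n$ gives the same identity for the two models with node $n$ removed. Divide (12) by this identity, first for $m=0$ and then for an $m$ with $D_{nm}=1$. For $i=n$, this yields

$$\begin{aligned}
p_i(z_i\mid z_{\mathrm{pa}(i)})&=|C_{ii}|\,p'_i(z'_i\mid z'_{\mathrm{pa}'(i)}),\\
q_i(z_i\mid z_{\mathrm{pa}(i)})&=|C_{ii}|\,q'_i(z'_i\mid z'_{\mathrm{pa}'(i)}).
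\end{aligned}\tag{13}$$

Removing a sink preserves (a) and (b). By induction, there is a labeling under which $D'=D$ and (13) holds for every $i$. In particular,

$$\ell_i(z)=\ell'_i(Cz)\qquad\text{for all }i.\tag{14}$$

**Step 4: Agreement up to ancestors.** Take any causal order of $\mathcal G$, with last node $r$. By (14), the derivative of $\ell'_i$ along $Ce_r$ vanishes for all $i\ne r$. Step 1, applied to the second model, shows that $r$ is a sink of $\mathcal G'$ and that $Ce_r\propto e_r$. Delete $r$ and repeat. It follows that the chosen order is causal for $\mathcal G'$, and that $C$ is lower triangular in it.

This argument uses only (14) and weak regularity, so it also applies with the models exchanged. The two DAGs thus have the same causal orders. A node $j$ is an ancestor of $i$ exactly when it precedes $i$ in every causal order. Hence the transitive closures coincide, and $C_{ij}=0$ for $j\notin\mathrm{an}(i)\cup\{i\}$.

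**Step 5: Hard interventions.** Now (13) reads $q_i(z_i)=|C_{ii}|\,q'_i(\sum_jC_{ij}z_j)$. If $C_{ij}\ne0$ for some $j\ne i$, varying $z_j$ shows that the density $q'_i$ is constant on $\mathbb R$, which is impossible. Thus $C$ is diagonal.

By weak regularity, the parents of $i$ in either model are exactly the other coordinates on which its log-ratio depends. Equation (14) then gives $\mathcal G=\mathcal G'$. ∎

### A.6 Proofs of Theorems 1–3 and Corollary 1

**Theorem 1.** By Lemma 6, we may assume that the rows are distinct and nonzero. Lemma 2 gives a fan with $|J|=2$ and $|L|\le k-2$, and Lemma 1 gives the pair. For the last statement, apply Lemma 1 to a circuit, with one of its nodes as $J$ and the rest as $L$.

**Theorem 2.** Sufficiency is Lemma 5(b). If $\operatorname{rank}D<n$, there is a circuit. Use Lemma 6 if it has one node, and Lemma 3 otherwise. If $\operatorname{rank}D\le n-2$, the circuit has at most $n-1$ nodes, so the pair can be taken fully regular.

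**Theorem 3.** Combine Lemma 4 with Lemma 5(a).

**Corollary 1.** Hard interventions are a special case of soft ones, so Theorem 1 gives the general lower bound for both types. The upper bounds follow from Theorem 3 and from Lemma 5(b) with $D=I$. The statements for $k=n$ follow from Theorems 1 and 2. ∎

### A.7 Proof of Theorem 4

Name the nodes $o$ and $a_t,a'_t,b_t,f_t$ for $t\in[T]$. The $n$ target sets are

$$\begin{gathered}
\{a_t,b_t\},\quad\{a'_t,b_t\},\quad\{a_t,a'_t,f_t\}\qquad(1\le t\le T),\\
\{f_t,o,a_{t+1}\}\quad(1\le t<T),\qquad\{o,b_1\},\qquad\{o,a_1,b_T\}.
\end{gathered}$$

**Step 1: The design is invertible.** Let $h$ be a dependency, so that $h$ sums to zero on every target set. The first three families give $h(a'_t)=h(a_t)=-h(b_t)$ and $h(f_t)=-2h(a_t)$. The fourth gives $h(a_{t+1})=2h(a_t)-h(o)$. The set $\{o,b_1\}$ gives $h(a_1)=h(o)$, and so $h(a_t)=h(o)$ for all $t$. The last set then gives $h(o)=0$. Hence $h=0$.

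**Step 2: The lower bound.** Put $g_t=1+2^{t-T}$ and

$$c(o)=1,\qquad c(a_t)=c(a'_t)=g_t,\qquad c(b_t)=-g_t,\qquad c(f_t)=-2g_t.$$

The sum of $c$ is $\pm2^{1-T}$ on the last two target sets and zero on all the others. Order the nodes arbitrarily and apply Lemma 3 with $s=n$. The divergence is at most $4^{1-T}/n$ in every environment. By the chain rule, $N$ samples have divergence at most $N4^{1-T}/n$, even if they are allocated adaptively among the environments.

A test that is correct with probability $3/4$ under both models requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. Therefore $N\ge n\,2^{2T-3}=n\,2^{(n-7)/2}$.

**Step 3: Single-node interventions.** Suppose that only node $i$ is intervened. The statistic $B$ of Appendix A.3 has law $\mathcal N(c_i,2n)$ under the forward model. By (5), $\sum_t\xi'_t=-B$, so $B$ has law $\mathcal N(-c_i,2n)$ under the backward model. Since $|c_i|\ge1$, the sign of its average over $O(n)$ samples distinguishes the two models. ∎
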